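# The Remainder in Bellman's Theorem on Markovian Decision Processes

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study the rate at which $f_N(i)/N$ approaches its limit $r_i$, where

$$f_N(i)=\max_{q\in Q_i}\Big[b_i(q)+\sum_{j=1}^M a_{ij}(q)f_{N-1}(j)\Big],\qquad f_0(i)=c_i,\qquad i=1,\dots,M.\tag{1}$$

Throughout, $M\ge2$, the action sets $Q_i$ are non-empty compact metric spaces, the functions $b_i$ and $a_{ij}$ are continuous, and each row $(a_{ij}(q))_j$ is a probability vector. Bellman [1] showed that if $a_{ij}(q)\ge d>0$, then the $r_i$ coincide and the remainder $f_N(i)-Nr_i$ is bounded. He remarked that positivity can be weakened but not discarded. We ask how far it can be weakened, and how large the remainder can be without it.

For finite $Q_i$ the remainder is always bounded, and indeed asymptotically periodic [2], [3]. For compact $Q_i$, Bather [4] treated communicating systems and showed by examples that the finite theory breaks down in general. Akian and Gaubert [5] proved asymptotic periodicity whenever there is an eigenvector, and [6] characterizes the systems having an eigenvector under all perturbations of the rewards. These eigenvector results concern the case of equal $r_i$.

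When the $r_i$ may differ, the existence of the limit and the near-optimality of stationary policies are known, without a rate [7], [8], [9]. Schweitzer [10] gave a criterion for solvability of the optimality equations with a given reward. Wang and Atia [11] give sufficient conditions on the transitions for solvability in a robust model, among them that every $a_{ij}(q)$ is either $0$ or at least $d$. Solvability alone does not bound the remainder (see §7). For semialgebraic data, Bolte, Gaubert and Vigeral [12] obtained $O(N^{1-\theta})$ with an unspecified $\theta>0$.

We prove two things which, to our knowledge, are new. The first is an explicit two-sided bound for the remainder, valid for every problem (1), in terms of moduli read off from one step of the process. For each choice of the moduli, each side is of the best possible order. For example, when the $Q_i$ are intervals, the rewards are Lipschitz, and the $a_{ij}$ are polynomials of degree at most $\nu$, we obtain

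$$-KN^{1-\nu^{-(M-2)}}\le f_N(i)-Nr_i\le KN^{1-\nu^{-(M-1)}},\tag{2}$$

with $K$ depending on the problem, and neither exponent can be lowered. The second is a necessary and sufficient condition on the $a_{ij}$ for the remainder to be bounded for all continuous rewards.

The decomposition into classes that we use comes from [4] and [13]. The bounds involve iterates of a modulus, as do the error bounds of conic programming [14], [15], although we use no result from those papers.

**2. Statement of Results.** A *policy* $\mathbf q$ selects one action in each state, and so determines a vector $\mathbf b(\mathbf q)$ and a stochastic matrix $A(\mathbf q)$. Put

$$r_i=\sup_{\mathbf q}\ \lim_{N\to\infty}\frac1N\big[\mathbf b(\mathbf q)+A(\mathbf q)\mathbf b(\mathbf q)+\dots+A(\mathbf q)^{N-1}\mathbf b(\mathbf q)\big]_i.\tag{1}$$

Replacing $c$ by $0$ changes $f_N$ by at most $\max|c_i|$, and the rewards may be shifted and rescaled. Unless we say otherwise, we therefore take $c=0$ and $0\le b_i\le1$.

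Let $C$ be a set of states and let $i\in C$. The *leak* of an action $q\in Q_i$ from $C$ is

$$\lambda_i(q,C)=\sum_{j\notin C}a_{ij}(q).$$

When the leak is positive, the *exit law* $e_i(q,C)$ is the probability vector $(a_{ij}(q)/\lambda_i(q,C))_{j\notin C}$.

A *modulus* is a continuous, concave, non-decreasing function $\phi$ on $[0,\infty)$ with $\phi(0)=0$ and $\phi(s)\ge s$. Its $k$-th iterate is written $\phi_k$, with $\phi_0(s)=s$. Since $\phi(Ks)\le K\phi(s)$ for $K\ge1$, multiplying a modulus by a constant changes an iterate by at most a constant factor.

We consider moduli $\alpha,\beta,\psi$ for which the following hold for all $C$, all $i\in C$, and all $q\in Q_i$.

**I.** Let $\lambda=\lambda_i(q,C)$. Either $\alpha(\lambda)$ and $\beta(\lambda)$ are both at least $1$, or there is $q'\in Q_i$ with $\lambda_i(q',C)=0$ and
$$\sum_j|a_{ij}(q)-a_{ij}(q')|\le\alpha(\lambda),\qquad b_i(q)-b_i(q')\le\beta(\lambda).$$

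**II.** If $\lambda_i(q,C)>0$, then for every $s>0$ there is $q'\in Q_i$ with positive leak such that
$$\|e_i(q,C)-e_i(q',C)\|_1+\frac{s}{\lambda_i(q',C)}\le\psi(s).$$

Condition I measures the cost of closing a small leak. Condition II measures the cost of leaving $C$ quickly with nearly a prescribed law.

*Every problem admits such moduli.* For I, compactness shows that either the leak is bounded below, or the distance from $q$ to the actions of zero leak tends uniformly to $0$ with $\lambda$. We then take concave majorants. For II, given $\eta>0$, choose for each $i$ and $C$ finitely many actions whose exit laws are $\eta$-dense among all exit laws. Let $\ell(\eta)$ be the least of their leaks, or $1$ if there are none. Then $\psi(s)=2\inf_\eta[\eta+s/\ell(\eta)]$ will do.

**Theorem 1.** *Let $\alpha,\beta,\psi$ satisfy* I *and* II. *There is a constant $K$, depending on the problem, such that for all $N\ge1$ and all $i$,*

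$$-K\,N\,\psi_{M-2}(1/N)\ \le\ f_N(i)-Nr_i\ \le\ 4^M\,N\,\beta\big(\alpha_{M-2}(1/N)\big).\tag{2}$$

*The lower bound is already met by the return of a policy, which may depend on $N$.*

Under Bellman's hypothesis all three moduli may be taken equal to $s/d$, and both sides of (2) are constants.

Call a non-empty set $C$ *communicating* if each of its states has an action of zero leak from $C$, and such actions lead with positive probability from any state of $C$ to any other. The union of two intersecting communicating sets is communicating. The maximal ones are therefore disjoint, and we call them the *classes*. They depend only on the $a_{ij}$. Consider the condition

**G.** There is $d>0$ such that, for every class $E$, every $i\in E$ and every $q\in Q_i$, the leak $\lambda_i(q,E)$ is either $0$ or at least $d$.

**Theorem 2.** *Fix the functions $a_{ij}$.*

(a) *If* G *holds, there is $K$, depending only on the $a_{ij}$, such that $|f_N(i)-Nr_i|\le K$ for all continuous rewards with values in $[0,1]$. One policy attains all the suprema in* (1). *For any continuous rewards and any $c$, the vector $f_N-Nr$ converges along each residue class modulo some $p$, where $p$ is the order of a permutation of $M$ letters.*

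(b) *If* G *fails, then for every positive sequence $\varepsilon_N\to0$ there are continuous rewards for which $r=0$ and $\limsup f_N(i)/(N\varepsilon_N)=\infty$ for some $i$.*

Thus G is exactly the condition under which the remainder is bounded for all continuous rewards. It holds for finite action sets, for communicating systems, and under the gap condition of [11] mentioned above. When it fails, no rate is valid for all such rewards.

**Theorem 3.** (a) *For any moduli $\alpha,\beta$ and any $M\ge2$, there is an $M$-state problem satisfying* I *with $4\alpha$ and $\beta$ such that, for all large $N$,*
$$\max_i\,[f_N(i)-Nr_i]\ge\frac{1}{2M}\,N\beta\big(\alpha_{M-2}(1/N)\big).$$

(b) *For any modulus $\psi$ and any $M\ge3$, there is an $M$-state problem satisfying* II *with a constant multiple of $\psi$ such that, for all large $N$,*
$$f_N(1)-Nr_1\le-\tfrac16\,N\psi_{M-2}(1/N).$$

**3. Preliminaries on Classes.** Write $D_i(q)x=\sum_ja_{ij}(q)x_j-x_i$. An action at $i$ is *internal* if $i$ lies in a class and the action has zero leak from that class. Otherwise it is *external*.

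A recurrent set of a policy is communicating, so it lies in a class, and the policy uses internal actions on it. Given a state $i$ of a class $E$, we may choose internal actions along shortest paths to $i$. These reach $i$ from anywhere in $E$ in expected time at most $K_0$. Here $K_0$ is an integer depending only on the $a_{ij}$, which we enlarge if necessary in the next lemma. The lemma is due to Bather [4].

**Lemma 1.** *For each class $E$ there are a number $g_E\in[0,1]$ and a vector $h$ on $E$, with $0\le h\le K_0$, such that*

$$g_E=\max_{q\ \mathrm{internal}}\,[\,b_i(q)+D_i(q)h\,],\qquad i\in E.\tag{1}$$

*Proof.* For $s>0$, the contraction principle gives a solution on $E$ of $sx_i=\max[b_i(q)+D_i(q)x]$, the maximum being over internal actions. It satisfies $0\le sx\le1$. Hence $y=x-\min x$ satisfies $a_{ij}(q)y_j\le1+y_i$ for internal $q$. Following fixed paths from a state where $y$ vanishes, we bound $y$ in terms of the $a_{ij}$ alone. Now let $s\to0$ along a subsequence. ∎

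Call $x$ *excessive* if $D_i(q)x\le0$ for all $i$ and $q$. By the minimum principle, an excessive vector is constant on each class.

Consider the excessive vectors which are at least $g_E$ on each class $E$. The vector $\mathbf 1$ is one of them. All of them are non-negative, since the set on which such a vector is least has no leaks and so contains a recurrent set. Their infimum is again such a vector. *We denote this infimum by $r$*, and show in §5 that it agrees with (2.1). Put

$$\delta_i(q)=-D_i(q)r\ge0,$$

and let $Z$ be the union of the classes on which $r=g_E$.

We note two consequences. First, if $\pi$ is the invariant law of a recurrent set of a policy $(q_i)$, then averaging (1) gives

$$\sum_i\pi_i\,[\,b_i(q_i)-r_i+D_i(q_i)x\,]\le0\qquad\text{for every vector }x.\tag{2}$$

Secondly, if $b_i(q)-r_i+D_i(q)x\le\varepsilon$ for all $i$ and $q$, then induction on $N$, using the excessivity of $r$, gives

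$$f_N(i)\le Nr_i+N\varepsilon+x_i-\min x.\tag{3}$$

**Lemma 2.** *If $C$ is non-empty and disjoint from $Z$, then some action leaks from $C$, and the infimum of $\delta_i(q)/\lambda_i(q,C)$ over the leaking actions at states $i\in C$ is $0$.*

*Proof.* Otherwise $\delta_i(q)\ge\varepsilon\lambda_i(q,C)$ for all $i\in C$, all $q$, and all small $\varepsilon>0$. Then $r-\varepsilon\mathbf 1_C$ is excessive. For small $\varepsilon$ it is still at least $g_E$ on each class, which contradicts the minimality of $r$. ∎

**Lemma 3.** *Let a policy use maximizing actions of* (1) *on $Z$. Starting from $i$, suppose it reaches $Z$ at a time $\tau$ of finite mean, and let $L$ be the expected sum of the quantities $\delta$ before time $\tau$. Then its long-run average reward is $r_i-L$, and its $N$-stage return is at least*

$$Nr_i-NL-\mathbb E\tau-K_0.\tag{4}$$

*Proof.* If $j$ is the state at time $\tau$, then $\mathbb E\,r_j=r_i-L$. By (1), the expected return of the next $n$ stages is within $K_0$ of $nr_j$. Finally, rewards are non-negative and $(N-\tau)^+r_j\ge Nr_j-\tau$. ∎

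**4. Proof of Theorem 1.** We begin with the upper bound. The plan is to construct a vector $x$ to which (3.3) applies, and to bound its successive gaps.

Fix $N$. By the contraction principle there is a vector $x$ with

$$x_i=\max\Big\{0,\ \frac{N}{N+1}\max_q\Big[b_i(q)-r_i+\sum_ja_{ij}(q)x_j\Big]\Big\}.$$

Thus $x\ge0$ and

$$b_i(q)-r_i+D_i(q)x\le x_i/N\qquad\text{for all }q,\tag{1}$$

with equality for some action $q_i$ whenever $x_i>0$. Number the states so that $x_1\ge\dots\ge x_M$, and put $\varepsilon=x_1/N$. By (3.3),

$$f_N(i)-Nr_i\le2N\varepsilon.\tag{2}$$

We may suppose $\varepsilon>0$. Let $k_0$ be the number of states with $x_i=x_1$, and $k_1$ the number with $x_i>x_1/2$. By (3.2), the $x_i$ cannot all be positive, so $k_1\le M-1$. Put $W_k=x_1-x_k$, and for $k>k_0$ put $u_k=\varepsilon/W_k$.

Fix $k$ with $k_0\le k\le k_1$, and let $C=\{1,\dots,k\}$ and $G=x_k-x_{k+1}$. We claim that for some $\lambda>0$,

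$$\varepsilon/2+G\lambda\le\beta(\lambda)+W_k\,\alpha(\lambda).\tag{3}$$

Let $y_j=\max(x_j,x_k)$. The oscillation of $y$ is $W_k$. Moreover $x=y$ on $C$, and $x\le y-G$ off $C$. For $i\in C$, write $\lambda_i=\lambda_i(q_i,C)$. The equality in (1) gives

$$\varepsilon/2+G\lambda_i\le b_i(q_i)-r_i+D_i(q_i)y.\tag{4}$$

The right side is at most $1+W_k$. So if the first alternative of I holds for some $q_i$, then (3) holds with $\lambda=\lambda_i$.

Otherwise I supplies actions $q_i'$, $i\in C$, which do not leak from $C$. They have a recurrent set in $C$. By (3.2), there is $i\in C$ with $b_i(q_i')-r_i+D_i(q_i')y\le0$. For this $i$ the right side of (4) is at most $\beta(\lambda_i)+W_k\alpha(\lambda_i)$. This proves (3), and $\lambda>0$ because $\varepsilon>0$.

We next use an elementary fact. If $\phi$ is a modulus and $u,\kappa,\lambda>0$, then

$$u+\kappa\lambda\le\phi(\lambda)\quad\text{implies}\quad u\le\phi(u/\kappa).\tag{5}$$

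Indeed $\theta=u/\phi(\lambda)$ satisfies $\theta\le1$ and $\theta\lambda\le u/\kappa$, so that $\phi(u/\kappa)\ge\phi(\theta\lambda)\ge\theta\phi(\lambda)=u$.

It follows that at least one of the two inequalities

$$\text{(i)}\quad\varepsilon\le4\beta(u_{k+1}),\qquad\qquad\text{(ii)}\quad u_k\le4\alpha(u_{k+1})$$

holds, and that (i) holds when $k=k_0$. To see this, suppose first that $G<W_k$. Then $u_k\le2u_{k+1}$, which gives (ii). Suppose next that $G\ge W_k$. Then $G>0$ and $\varepsilon/(2G)\le u_{k+1}$. Bound the right side of (3) by twice its larger term. If that term is $\beta(\lambda)$, as it is for $k=k_0$, then (5) with $u=\varepsilon/4$ and $\kappa=G/2$ gives (i). If not, (5) with $u=u_k/4$ and $\kappa=G/(2W_k)$ gives (ii).

Let $k$ be the last index not exceeding $k_1$ at which (i) holds, and let $j=k_1-k\le M-2$. Since $W_{k_1+1}\ge x_1/2$, we have $u_{k_1+1}\le2/N$. Applying (ii) $j$ times and then (i), we find

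$$\varepsilon\le8\cdot4^{j}\,\beta\big(\alpha_j(1/N)\big)\le8\cdot4^{M-2}\,\beta\big(\alpha_{M-2}(1/N)\big).$$

With (2), this is the upper bound.

**5. Proof of Theorem 1 (Continued).** For the lower bound we build a policy one state at a time.

If $r$ is constant, every $\delta$ vanishes. Starting with the complement of $Z$, Lemma 2 lets us repeatedly remove a state having an action that leaks from the set still remaining. The actions chosen lead to $Z$, and Lemma 3 gives $f_N\ge Nr-K$. This suffices, since $N\psi_{M-2}(1/N)\ge1$.

Suppose that $r$ is not constant, and let $\gamma$ be the least difference between two of its distinct values. On the set where $r$ is greatest we have $\delta\ge\gamma\lambda$. From the set where $r$ is least there are no leaks. By Lemma 2 both sets meet $Z$. The number $m$ of states outside $Z$ is therefore at most $M-2$.

We claim that there is $K_1$ with the following property. For each non-empty set $R$ disjoint from $Z$ and each $s>0$, there are $i\in R$ and $q'\in Q_i$ with

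$$\delta_i(q')+s\le K_1\,\psi(s)\,\lambda_i(q',R).\tag{1}$$

Let $\rho$ be the largest value of $r$ on $R$, and let $C$ be the subset of $R$ where it is attained. For a leaking action at $i\in C$ we have $\delta_i(q)/\lambda_i(q,C)=\rho-e_i(q,C)\cdot r$. By Lemma 2, choose $i$ and $q$ making this at most $\psi(s)$. Since $0\le r\le1$, condition II yields $q'$ with

$$\frac{\delta_i(q')+s}{\lambda_i(q',C)}\le2\psi(s).\tag{2}$$

Let $\theta$ be the mass that $e_i(q',C)$ puts outside $R$. On $R\setminus C$ we have $r\le\rho-\gamma$. Hence $\gamma-2\theta\le\rho-e_i(q',C)\cdot r\le2\psi(s)$.

Fix $s^*>0$ with $\psi(s^*)\le\gamma/4$. For $s\le s^*$ we obtain $\theta\ge\gamma/4$. Since $\lambda_i(q',R)=\theta\lambda_i(q',C)$, (2) gives (1) with constant $8/\gamma$. For $s>s^*$, the action chosen for $s^*$ gives (1) with constant $2/s^*$, because $s\le\psi(s)$. The claim is proved.

Now put $s_k=\psi_{m-k}(1/N)$ for $0\le k\le m$, so that $s_{k-1}=\psi(s_k)$. Let $R_1$ be the complement of $Z$. For $k=1,\dots,m$, apply (1) to $R_k$ and $s_k$, obtaining a state $i_k$ and an action there, and let $R_{k+1}=R_k\setminus\{i_k\}$. Write $\delta^{(k)}$ for the value of $\delta$ at this action, and $\lambda^{(k)}$ for its leak from $R_k$. Then

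$$\delta^{(k)}+s_k\le K_1s_{k-1}\lambda^{(k)}.\tag{3}$$

Complete the policy on $Z$ as in Lemma 3. Each $\lambda^{(k)}$ is positive, so $Z$ is reached in finite expected time.

Fix the initial state, and let $n_k$ be the expected number of visits to $i_k$. A step from $i_k$ out of $R_k$ either enters $Z$, which happens only once, or produces a visit to some $i_j$ with $j<k$. Therefore

$$n_k\lambda^{(k)}\le1+n_1+\dots+n_{k-1}.\tag{4}$$

Put $U_k=s_k(1+n_1+\dots+n_k)$, with $U_0=s_0$. By (3) and (4), $n_k(\delta^{(k)}+s_k)\le K_1U_{k-1}$. Since $s_k\le s_{k-1}$, it follows that $U_k\le(1+K_1)U_{k-1}$. Summing over $k$ and using $s_k\ge1/N$, we obtain

$$L+\frac{\mathbb E\tau}{N}\le\sum_{k=1}^mn_k(\delta^{(k)}+s_k)\le(1+K_1)^m\,\psi_m(1/N).$$

Lemma 3 now gives the lower bound.

In both cases we have found policies whose long-run averages come arbitrarily close to $r$. By §4, no policy has an average exceeding $r$. Hence $r$ is the vector (2.1), and Theorem 1 is proved.

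**6. Proof of Theorem 2.** Assume G. The pairs $(i,q)$ with $q$ external then form a compact set. By a *block* we mean a class, or a single state lying in no class. We first show that there is a vector $v$, constant on blocks, with

$$D_i(q)v\le-1\qquad\text{for all external }q.\tag{1}$$

If there is none, the separation theorem gives finitely many external pairs $(i_l,q_l)$ and weights $\mu_l>0$ such that $\sum_l\mu_lD_{i_l}(q_l)$ annihilates every vector constant on blocks. The flows $\mu_la_{i_lj}(q_l)$ then form a circulation between blocks, and so no flow leaves a strongly connected component of this circulation.

Let $C$ be the union of the blocks in the component containing $i_1$. The listed actions at states of $C$, together with the internal actions there, show that $C$ is communicating. So $C$ lies in a class, and $q_1$ is internal. This contradiction proves (1). Note that $v$ depends only on the $a_{ij}$, and that $D_i(q)v=0$ for internal $q$.

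Extend the vectors $h$ of Lemma 1 by $0$ outside the classes. Then $x=h+(K_0+1)v$ satisfies $b_i(q)-r_i+D_i(q)x\le0$ for all actions. By (3.3), $f_N-Nr$ is bounded above, uniformly in the rewards.

For a block $B$ outside $Z$, Lemma 2 and compactness give a state $i_B\in B$ and an external action there with $\delta=0$. Let the policy use this action at $i_B$, and steer to $i_B$ by internal actions from the rest of $B$. On $Z$, let it act as in Lemma 3. Then $L=0$. By (1), the expected number of external actions used is at most $\max v-\min v$. Hence

$$\mathbb E\tau\le(K_0+1)(\max v-\min v).$$

Lemma 3 gives the uniform lower bound, and shows that this policy attains (2.1).

Now let $c$ be arbitrary. The bounded sequence $u_N=f_N-Nr$ satisfies $u_{N+1}=T_Nu_N$, where

$$(T_Nu)_i=\max_q\Big[b_i(q)-r_i-N\delta_i(q)+\sum_ja_{ij}(q)u_j\Big].$$

As $N\to\infty$, the maps $T_N$ decrease, uniformly on compact sets, to the map $T$ obtained by maximizing over the actions with $\delta=0$. This map is convex and order-preserving, and commutes with the addition of constants. It is therefore non-expansive in the maximum norm.

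The map $T$ preserves the compact set of limit points of $u_N$. It thus has a bounded orbit, and hence a fixed point [16]. For such a map, Theorem 1.1 of [5] provides an integer $p$, the order of a permutation of $M$ letters, such that $T^{np}z$ converges as $n\to\infty$ for every $z$.

Let $\Omega$ be the set of limit points of $u_N$ along one residue class modulo $p$. Then $T^p\Omega=\Omega$, and $T^{np}$ converges uniformly on $\Omega$ to a map whose values are fixed by $T^p$. Hence every $z\in\Omega$ is fixed by $T^p$. Since $T_N\ge T$, we have

$$u_{N+np}\ge T^{np}u_N\ge z-\|u_N-z\|_\infty\mathbf 1.$$

Thus every point of $\Omega$ dominates every other, and $\Omega$ is a single point. This proves (a).

Suppose that G fails. Then at some state $i$ of a class $E$ there are actions $q_k$ whose leaks $\ell_k\le1/2$ decrease strictly to $0$. Put $n_k=\lfloor1/\ell_k\rfloor$ and $N_k=2(K_0+1)n_k$. Choose a continuous $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$ and $\phi(\ell_k)=\min(1,\varepsilon_{N_k}^{1/2})$. Let $b_i(q)=\phi(\lambda_i(q,E))$, and let all other rewards vanish. Internal actions earn nothing, so $r=0$.

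Starting at $i$, use $q_k$ there and return to $i$ by internal actions. With probability at least $1/4$, the first $n_k$ uses of $q_k$ do not leave $E$. Given this, Markov's inequality shows that they are completed within $N_k$ stages with probability at least $1/2$. Hence $f_{N_k}(i)\ge n_k\phi(\ell_k)/8$, which proves (b).

**7. Discussion.** The moduli are often easy to find. In the following, $K$ denotes constants depending on the problem.

**Corollary.** (a) *Let the $Q_i$ be polytopes, the $a_{ij}$ affine, and $|b_i(q)-b_i(q')|\le\omega(|q-q'|)$ for a modulus $\omega$. Then $-K\le f_N(i)-Nr_i\le KN\omega(1/N)$.*

(b) *Let the $Q_i$ be intervals, the $a_{ij}$ polynomials of degree at most $\nu$, where $\nu\ge1$, and the $b_i$ Lipschitz. Then* (1.2) *holds.*

(c) *Let $Q_i$ be the set of probability vectors $q$ with $\Gamma_i(q)\le0$, where $\Gamma_i$ is a strictly convex quadratic function. Let $a_{ij}(q)=q_j$, and let the $b_i$ be Lipschitz. Then* (1.2) *holds with $\nu=2$.*

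*Proof.* Fix $i$ and $C$. At the cost of constant factors, we need only verify I and II for small $\lambda$ and $s$. If the positive leaks are bounded below, both hold with linear moduli.

(a) Hoffman's lemma [17] says that the distance to the solution set of a solvable linear system is at most a constant, depending only on its matrix, times the violation. It gives I with $\alpha(s)=Ks$ and $\beta=K\omega$. For II, write $q$ as a mixture of vertices, discard those of zero leak, and renormalize. The exit law is unchanged and the leak is now bounded below, so $\psi(s)=Ks$.

(b) We may suppose that the leak $\lambda(q)$ has zeros but does not vanish identically. It is at least a constant times the $\nu$-th power of the distance to its zeros. This gives I with moduli of order $s^{1/\nu}$.

Since $0\le a_{ij}\le\lambda$ for $j\notin C$, the exit law is a rational function without poles on $Q_i$, and so is Lipschitz. If $\lambda$ has a zero of order $\nu$, the exit law is constant and we take $q'$ of greatest leak. Otherwise, for small $t$, each $q$ lies within $2t$ of some $q'$ with $\lambda(q')\ge t^{\nu-1}/K$. The choice $t=s^{1/\nu}$ gives II with $\psi$ of order $s^{1/\nu}$.

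(c) Write $\Gamma=\Gamma_i$, and let $q^0$ minimize $\Gamma$ over the probability vectors supported in $C$. If $\Gamma(q^0)>0$, the leak is bounded below. Otherwise, move the leaking mass of $q$ to the state $i$. This gives a vector $\bar q$ supported in $C$ with $\Gamma(\bar q)\le K\lambda$.

If $\Gamma(q^0)<0$, moving $\bar q$ a fraction $O(\lambda)$ of the way to $q^0$ gives an action of zero leak. Also, $(1-t)q^0+te$ is an action for every law $e$ outside $C$ and a fixed small $t$. Linear moduli therefore suffice.

If $\Gamma(q^0)=0$, then $|\bar q-q^0|^2\le K\Gamma(\bar q)$, which gives I with moduli of order $s^{1/2}$. For II, let $q$ have leak $\lambda>0$ and exit law $e$. The vector $z=(q-q^0)/\lambda$ solves the linear system

$$\sum_jz_j=0,\qquad z_j\ge0\ \text{ if }q^0_j=0,\qquad z_j=e_j\ \text{ if }j\notin C,\qquad\nabla\Gamma(q^0)\cdot z\le0.$$

By Hoffman's lemma this system has a solution with $|z|\le K$. For that solution and small $t$, the vector $q^0+tz$ is a probability vector with $\Gamma\le Kt^2$. Since $Q_i$ has more than one point, it contains a point where $\Gamma<0$. Mixing in a fixed such point with weight $O(t^2)$ gives an action with leak at least $t/2$ and exit law within $O(t)$ of $e$. Take $t=s^{1/2}$. ∎

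Theorem 1 is best possible over the problems with given moduli, but it need not give the order of each individual remainder. Consider an example of a familiar kind. One state yields $(1+q)/2$, for $q\in[0,1]$, and passes with probability $q^2$ to an absorbing state of reward $0$. The optimality equations are solvable, with gains $1/2$ and $0$ and zero bias. At the first state, $f_{N+1}=f_N+\frac12+1/(16f_N)$ for $N\ge1$. The remainder is thus asymptotic to $\frac18\log N$, while the Corollary gives $O(N^{1/2})$.

**8. Two Dynamic Programming Processes.** We conclude with the processes which prove Theorem 3.

*The first process.* A machine has grades $1,\dots,m$, where $m=M-1$, and an absorbing scrapped state $0$. In grade $j\ge1$ it is run at an intensity $x\in[0,x_0]$, where $x_0>0$ satisfies $x_0+\alpha(x_0)\le1$ and $\beta(x_0)\le1$. It drops one grade with probability $x$. If $j<m$, it rises one grade with probability $\alpha(x)$. Otherwise it stays in its grade. The reward is $\beta(x)$ in grade $m$ and zero elsewhere.

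In a communicating set not containing $0$, the lowest grade can use only $x=0$. Hence all classes are single states, and $r=0$. A positive leak is at least $x$, so comparison with $x=0$ verifies I with $4\alpha$ and $\beta$.

For large $N$, use the intensity $\alpha_{j-1}(1/N)$ in grade $j$. The transition matrix on $\{1,\dots,m\}$ is then symmetric, and its row and column sums are at least $1-1/N$. Starting from the uniform law on the grades, the probability of grade $m$ after $n$ steps is therefore at least $(1-1/N)^n/m$. Summing over $n<N$, we obtain

$$\max_jf_N(j)\ge\frac{1-e^{-1}}{m}\,N\beta\big(\alpha_{M-2}(1/N)\big),$$

which proves Theorem 3(a).

*The second process.* An installation has stages $1,\dots,m$, where $m=M-2$. There is an absorbing working state $m+1$ with reward $1$, and an absorbing ruined state $0$. All other rewards vanish. Let $\sigma(t)=t/\psi(t)$, extended continuously to $t=0$. This function is non-decreasing and at most $1$. At stage $j$ we choose $t\in[0,t_0]$, for a fixed $t_0\in(0,1/2]$. The process advances to $j+1$ with probability $\sigma(t)/2$, is ruined with probability $t/2$, and otherwise returns to stage $1$.

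We verify II at a stage $j\in C$. If $1\notin C$, every leak is at least $1/4$. If $1\in C$ and exactly one of $j+1$ and $0$ lies outside $C$, the exit law is constant, and we use $t_0$. If both lie outside $C$, the exit law is proportional to $(1,\psi(t))$. For $s\le t_0$ we then replace $t$ by $\max(t,s)$. This changes the exit law by at most $2\psi(s)$, and gives a leak of at least $s/(2\psi(s))$. For $s>t_0$ we use $t_0$. Thus II holds with a multiple of $\psi$.

Next, $r_1=1$. Indeed, if $r_j\le r_1$, excessivity at $j$ gives $(\sigma(t)+t)r_1\ge\sigma(t)r_{j+1}$. Dividing by $\sigma(t)$ and letting $t\to0$, we get $r_{j+1}\le r_1$. By induction $r_1\ge r_{m+1}=1$.

Write $f_N(1)=N(1-\varepsilon)$, follow an optimal strategy from stage $1$, and put $H=\lfloor N/2\rfloor$. The probability of not working at time $n$ is non-increasing in $n$, and its sum over $n<N$ is $N\varepsilon$. At time $H$ it is therefore at most $2\varepsilon$.

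For $j\le m$, let $n_j$ be the expected number of visits to $j$ before time $H$. Let $n_{m+1}$ be the probability of working at time $H$. Then $n_1\le N\varepsilon$ and $n_{m+1}\ge1-2\varepsilon$.

For all $s>0$ and all $t$ we have $\sigma(t)\psi(s)\le t+s$, as one sees by treating $s\le t$ and $s>t$ separately. Sum this over the visits to $j$ before time $H$, and take expectations. The state $j+1$ is entered only from $j$, and the probability of ruin by time $H$ is at most $2\varepsilon$. Hence

$$\psi(s)\,n_{j+1}\le2\varepsilon+\tfrac12\,s\,n_j.\tag{1}$$

Taking $s=\psi_{j-1}(1/N)$, we find inductively that $\psi_{j-1}(1/N)\,n_j\le4\varepsilon$ for $j=1,\dots,m+1$. In particular $\psi_m(1/N)(1-2\varepsilon)\le4\varepsilon$. Once $\psi_m(1/N)\le1$, this gives $\varepsilon\ge\psi_m(1/N)/6$, which proves Theorem 3(b).

Finally, let $\nu\ge2$, and let the three moduli equal $s^{1/\nu}$ near $0$. Take $x_0$ and $t_0$ small, and substitute $x=q^\nu$ and $t=q^\nu$. All data of both processes become polynomials in $q$ of degree at most $\nu$. Hence the upper exponent in (1.2) is attained for every $M\ge2$, and the lower one for every $M\ge3$. In the remaining cases the exponent is $0$.
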